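\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\Qc}{\mathcal{Q}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\one}{\mathbf{1}}

\title{Beyond MaxWeight in Queueing Matching Bandits:\\ Shorter Queues, $\sqrt{T}$ Regret, and Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the queueing matching bandits of Kim and Oh. A scheduler assigns $N$ queues to $K$ servers, at most $L$ per server, and each server chooses among its queues by an unknown multinomial logit (MNL) model of dimension $d$. Under traffic slackness $\epsilon$, the known guarantees are a long-run average queue length of $\Oc(\min\{N,K\}/\epsilon)$ and a worst-case regret of $\tilde\Oc(T^{3/4})$ against the MaxWeight oracle. We improve both. Our first algorithm has average queue length $\Oc(h/\epsilon)+\tilde\Oc(d^4K^2/(\epsilon^3T))$, where $h\le\min\{N,K\}$ is the sum of the reciprocal assortment sizes in an assignment with slackness $\epsilon$. For $N=KL$, the leading term is $L$ times smaller than before, and we prove that it is optimal. Our second algorithm keeps the earlier leading term and has regret $\tilde\Oc(d\min\{N,K\}\sqrt{KT}/\epsilon+d^4K^2/\epsilon^2)$. For $N=K$, a lower bound matches this in $K$, $T$ and $\epsilon$. We also prove that no single algorithm can have both guarantees.
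\end{abstract}

\section{Introduction}
Ride-hailing and online labor platforms often show several waiting requests to one worker, who accepts one of them or none. The rate at which a class of requests is served then depends on the worker's preferences and on the competing requests. The platform must learn these preferences from the choices it observes, while rejected requests continue to wait.

Kim and Oh \cite{KO24} formalized this problem as queueing matching bandits. They combined the MaxWeight rule \cite{TE92} with upper confidence bounds (UCB) and with Thompson Sampling. Table~\ref{tab} lists the guarantees stated for the stronger of their two algorithms, \texttt{UCB-QMB}. They left open whether the dependence on the MNL curvature parameter $\kappa$ can be improved, and they asked for lower bounds on queue length and regret.

The leading term of their queue length bound equals their bound for MaxWeight with known preferences, so it may appear to be the best possible. However, that bound makes no use of one property of preference feedback: when a queue empties, much of its service probability passes to the other queues on the same server. We show that a fixed assignment gains a factor of the assortment size from this effect, and that MaxWeight can lose the entire gain. We then show how to learn a good fixed assignment without losing that factor.

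\paragraph{Summary of Our Contributions.}
\begin{itemize}
\item We propose \texttt{Static-UCB}, which improves both terms of the stability bound in \cite[Theorem 1]{KO24}. The leading term falls by a factor of up to $L$. The learning term falls from $\epsilon^{-6}$ to $\epsilon^{-3}$ and has no polynomial dependence on $N$, $L$ or $\kappa$ (Theorem~\ref{thm:static}).
\item We propose \texttt{Weight-UCB}, which lowers the worst-case regret in \cite[Theorem 2]{KO24} from $T^{3/4}$ to $\sqrt T$. The bound involves neither $\kappa$ nor the maximum queue length (Theorem~\ref{thm:regret}).
\item We prove lower bounds for the leading term, the learning term and the regret (Section~\ref{sec:lower}). In particular, on some instances every policy with sublinear regret, including the MaxWeight oracle, has queues $\Omega(L)$ times longer than those of \texttt{Static-UCB}.
\end{itemize}

\begin{table}[h]
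\centering\small
\begin{tabular}{lccc}
\toprule
& Long-run queue length & Learning term & Worst-case regret\\
\midrule
\texttt{UCB-QMB} \cite{KO24} & $m/\epsilon$ & $\frac{d^2N^2K^2}{\kappa^4\epsilon^6T}$ & $\big(\frac{dNKm^3}{\kappa^2\epsilon^3}\big)^{1/4}T^{3/4}$\\[4pt]
\texttt{Static-UCB} & $h/\epsilon$ & $\frac{d^4K^2}{\epsilon^3T}$ & --\\[4pt]
\texttt{Weight-UCB} & $m/\epsilon$ & $\frac{d^4K^2}{\epsilon^3T}$ & $\frac{dm}{\epsilon}\sqrt{KT}+\frac{d^4K^2}{\epsilon^2}$\\[4pt]
Lower bounds & $h/\epsilon$ ($N=KL$) & $\frac{K^2}{\epsilon^3T}$ ($T\asymp K/\epsilon^2$) & $\frac{m}{\epsilon}\sqrt{KT}$ ($N=K$)\\
\bottomrule
\end{tabular}
\caption{Here $m=\min\{N,K\}$, $h\le m$, and without loss of generality $d\le N$. If $N=KL$, then $h=K/L$. The last two columns omit logarithmic factors.}\label{tab}
\end{table}

\section{Related Work}
\paragraph{Bandits for Queues.}
Learning unknown service rates has been studied in \cite{KSJS21,YSY23,FLW23}, among others. In these models the rate of a job--server pair does not depend on competing jobs. The closest in technique is the work of Freund, Lykouris and Weng \cite{FLW23}. They show that the transient cost of learning scales as $\tilde\Oc(1/\epsilon)$ in the slackness, and they prove an $\Omega(K/\epsilon)$ lower bound. We borrow their idea of charging only the errors that exceed a fraction of the slackness, and Proposition~\ref{prop:trans} adapts their lower bound.

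Recent work on contextual queueing bandits \cite{BKL26,BSL26,BL26} considers a single queue whose jobs carry individual features. The MNL variant \cite{BSL26} lets a job choose among servers, and its $\tilde\Oc(\sqrt T)$ regret is not weighted by queue lengths. These results do not cover our setting, for which we know of no bounds better than those of \cite{KO24}.

\paragraph{Scheduling with Known Rates.}
An MNL server with a fixed assortment and equal utilities is a discrete-time analogue of head-of-the-line processor sharing with permanent customers. Brandt and Brandt \cite{BB98} derived pseudo-conservation laws for that system, and our identity \eqref{eq:identity} is in the same spirit. Our exponential drift argument follows Hajek \cite{H82}. Liang, Tang and Xu \cite{LTX26} use this method to bound peak queue lengths under MaxWeight with known rates. Liu, Tan and Xu \cite{LTX25} show, in a different model, that MaxWeight can be suboptimal over a finite horizon.

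\paragraph{Matching and MNL Bandits.}
Matching under MNL choice without queues is studied in \cite{KO25}. Hessian-based confidence sets remove $\kappa$ from the leading regret term in logistic and MNL bandits \cite{FACF20,LO24}. We use a simple version of that idea, together with the elliptical potential and determinant-doubling arguments of \cite{APS11}. We claim no novelty for the estimation step.

\section{Problem Statement}\label{sec:prob}
We follow the model of \cite{KO24}. There are $N$ agents (queues) and $K$ arms (servers) of capacity $L$, with $N\le KL$. For $\Nc\subseteq[N]$, let $\Mc(\Nc)$ be the set of ordered partitions $\bS=(S_1,\dots,S_K)$ of $\Nc$ into possibly empty sets of size at most $L$. Agent $n$ has a known feature $x_n\in\mathbb R^d$, and arm $k$ has an unknown parameter $\theta_k\in\mathbb R^d$. A null agent $n_0$ has $x_{n_0}=0$. By passing to the span of the features, we may assume $d\le N$.

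Let $Q(t)$ be the vector of queue lengths, with $Q(1)=0$, and let $\Nc_t=\{n:Q_n(t)>0\}$. At time $t$ the scheduler selects $(S_{k,t})_{k\in[K]}\in\Mc(\Nc_t)$. An arm $k$ that is offered $S$ chooses $n\in S\cup\{n_0\}$ with probability
\[
\mu(n|S,\theta_k)=\frac{\exp(x_n^\top\theta_k)}{1+\sum_{i\in S}\exp(x_i^\top\theta_k)}.
\]
Let $D_n(t)$ indicate that agent $n$ is chosen. Let $A_n(t)$ be a Bernoulli arrival with unknown mean $\lambda_n$. Given the past and the current assignment, all arrivals and all arms' choices are independent. Only nonempty queues are assigned, so $Q(t+1)=Q(t)+A(t)-D(t)$. The scheduler sees the choices and the queue lengths, and hence the arrivals.

Let $\Fc_t$ contain the history before time $t$ and the assignment at time $t$. We write $\E_t=\E[\,\cdot\,|\Fc_t]$ and $\mu(t)=\E_tD(t)$.

\paragraph{Objective Function.}
The primary objective is the average queue length
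\[
\Qc(T)=\frac1T\sum_{t\in[T]}\E\|Q(t)\|_1,
\]
and the system is stable if $\limsup_T\Qc(T)<\infty$. The second objective is the regret against MaxWeight, $\Rc(T)=\sum_{t\in[T]}\E\rho_t$, where
\[
\rho_t=\max_{\bS\in\Mc(\Nc_t)}\sum_{k\in[K]}\sum_{n\in S_k}Q_n(t)\mu(n|S_k,\theta_k)-\langle Q(t),\mu(t)\rangle\ \ge0.
\]
Throughout, we impose the following two assumptions from \cite{KO24}.

\begin{assumption}\label{ass:bd}
Every $x_n$ and every $\theta_k$ lies in the Euclidean unit ball $\Theta$.
\end{assumption}
\begin{assumption}\label{ass:slack}
There are $\epsilon\in(0,1)$ and $\bS^\circ\in\Mc([N])$ with $\lambda_n+\epsilon\le\mu(n|S_k^\circ,\theta_k)$ for all $k$ and $n\in S_k^\circ$.
\end{assumption}

Their third assumption, a lower bound $\kappa$ on $\mu(n|S,\theta)\mu(n_0|S,\theta)$, plays no role here. We call $(\bS^\circ,\epsilon)$ a \emph{certificate} and define
\[
h(\bS)=\sum_{k:S_k\ne\emptyset}\frac1{|S_k|},\qquad m=\min\{N,K\},\qquad \ell_t=4+\log(NKt),\qquad \Gamma_t=d^2K\ell_t^2.
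\]
We always have $h(\bS)\le m$. If $\bS$ spreads the agents evenly over $m$ arms, then $h(\bS)$ is of order $m^2/N$. If $N=KL$, then $h(\bS)=K/L$. The symbols $\Oc$ and $\Omega$ hide absolute constants, and $\tilde\Oc$ also hides powers of $\ell_T$.

Two standard facts hold for every policy. Removing empty queues from $\bS^\circ$ only raises the other service rates, so
\begin{equation}\label{eq:mw}
\langle Q(t),\lambda-\mu(t)\rangle\le-\epsilon\|Q(t)\|_1+\rho_t.
\end{equation}
Also $\sum_n(\lambda_n+\epsilon)\le m$ and $\|D(t)\|_1\le m$, so $\E_t\|A(t)-D(t)\|_2^2\le2m$. Summing the drift of $\|Q(t)\|_2^2$ gives
\begin{equation}\label{eq:quad}
\E\|Q(T+1)\|_2^2+2\epsilon T\Qc(T)\le2mT+2\Rc(T).
\end{equation}

\section{Preliminary Study: An Oracle with a Fixed Assignment}
The MaxWeight oracle has zero regret, so \eqref{eq:quad} recovers its bound $m/\epsilon$. Consider instead the \emph{static oracle}, which knows a certificate and always offers $S_k^\circ\cap\Nc_t$ to arm $k$.

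\begin{proposition}\label{prop:oracle}
The static oracle satisfies $\Qc(T)\le6h(\bS^\circ)/\epsilon$ for all $T$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:oracle}.
\end{proof}

The gain comes from an identity. Fix $S$, $\theta$ and $q\ge0$, and let $v_n=\exp(x_n^\top\theta)$. For every $S'$ with $\{n\in S:q_n>0\}\subseteq S'\subseteq S$,
\begin{equation}\label{eq:identity}
\sum_{n\in S'}\Big(\frac{q_n}{v_n}+\sum_{i\in S}q_i\Big)\mu(n|S',\theta)=\sum_{i\in S}q_i.
\end{equation}
This holds because $\mu(n|S',\theta)/v_n=\mu(n_0|S',\theta)=1-\sum_{i\in S'}\mu(i|S',\theta)$. The weights in \eqref{eq:identity} are half the gradient of $\sum_{n\in S}q_n^2/v_n+(\sum_{n\in S}q_n)^2$. For this Lyapunov function, the first-order effect of service is therefore the same whether or not the empty queues are offered. As a result, the slackness of all $|S|$ queues contributes to the drift at all times.

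\section{Algorithms and Analyses}
Both algorithms use the same estimator. Let $\Sigma(S)$ be the covariance matrix of $x_n$ for $n$ uniform on $S\cup\{n_0\}$. Let $\hat\theta_{k,t}$ maximize, over $\Theta$, the likelihood of the choices of arm $k$ before time $t$. Define
\[
V_{k,t}=I_d+\sum_{s<t}\Sigma(S_{k,s}),\qquad
\Cc_{k,t}=\{\theta\in\Theta:\|\theta-\hat\theta_{k,t}\|_{V_{k,t}}\le\beta_t\},\qquad
w_{k,t}(S)=\sqrt{\operatorname{tr}(V_{k,t}^{-1}\Sigma(S))},
\]
where $\beta_t=C_1\sqrt{d\ell_t}$ for a sufficiently large absolute constant $C_1$. Ties are broken by a fixed rule. Neither algorithm knows $T$, $\epsilon$, $\lambda$ or a certificate.

\subsection{Algorithm Based on Fixed Assignments}
Let $\hat\lambda_{n,t}$ be the mean of $A_n(1),\dots,A_n(t-1)$, with $\hat\lambda_{n,1}=0$. Define the lower confidence bound
\[
\underline\lambda_{n,t}=\Big(\max\Big\{0,\ \hat\lambda_{n,t}^{1/2}-\sqrt{20\ell_t/t}\Big\}\Big)^2.
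\]
\texttt{Static-UCB} (Algorithm~\ref{alg:static}) runs in episodes. At the first time $\tau$ of an episode, it solves
\begin{equation}\label{eq:program}
\min_{\bS\in\Mc([N]),\ \theta_k'\in\Cc_{k,\tau},\ \epsilon'>0}\ \frac{h(\bS)}{\epsilon'}+\frac{\Gamma_\tau^2}{\tau\epsilon'^3}
\quad\text{s.t.}\quad \underline\lambda_{n,\tau}+\epsilon'\le\mu(n|S_k,\theta_k')\ \ \forall k,\ \forall n\in S_k.
\end{equation}
The first term is an optimistic version of the bound in Proposition~\ref{prop:oracle}. The second term penalizes assignments whose slackness is too small to be learned by time $\tau$.

\begin{algorithm}[h]
\caption{\texttt{Static-UCB}}\label{alg:static}
\begin{algorithmic}
\For{$t=1,2,\dots$}
\If{$t=1$, or $t\ge2\tau$, or $\det V_{k,t}>2\det V_{k,\tau}$ for some $k$}
\State Start an episode: $\tau\gets t$
\State Take $\bS$ from a minimizer of \eqref{eq:program}, or any $\bS\in\Mc([N])$ if \eqref{eq:program} is infeasible
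\EndIf
\State Offer $S_{k,t}=S_k\cap\Nc_t$ to each arm $k$, and record the choices and arrivals
\EndFor
\end{algorithmic}
\end{algorithm}

\subsubsection{Stability Analysis of \texttt{Static-UCB}}
\begin{theorem}\label{thm:static}
For every certificate $(\bS^\circ,\epsilon)$ and every $T\ge1$, Algorithm~\ref{alg:static} satisfies
\[
\Qc(T)=\Oc\left(\frac{h(\bS^\circ)}{\epsilon}+\frac{d^4K^2\ell_T^5}{\epsilon^3T}\right).
\]
In particular, $\limsup_T\Qc(T)=\Oc(h(\bS^\circ)/\epsilon)$, which is $\Oc(K/(L\epsilon))$ when $N=KL$.
\end{theorem}

Since $h(\bS^\circ)\le m$ and $d\le N$, neither term exceeds its counterpart in \cite[Theorem 1]{KO24}, up to logarithms in the second term. Kim and Oh also propose the scaling $\epsilon=\epsilon_0m/N$, under which their long-run bound is $\Oc(N/\epsilon_0)$. With an evenly spread certificate, ours is $\Oc(m/\epsilon_0)$, which stops growing once $N\ge K$.

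\begin{proof}[Proof sketch]
The full proof is in Appendix~\ref{app:static}. By \eqref{eq:program}, the selected slackness is at least a number $\eta$ defined by $\Gamma_T^2/\eta^3=\Gamma_T^2/\epsilon^3+Th(\bS^\circ)/\epsilon$. The squared estimation errors sum to $\Oc(\Gamma_T)$. They therefore create an excess backlog of size $\Oc(\Gamma_T/\eta)$, which is present in $\Oc(\Gamma_T/\eta^2)$ rounds. The Lyapunov function changes between episodes. To keep the cost of these changes small, we start the drift argument of each episode at its first round without excess backlog.
\end{proof}

\subsection{MaxWeight-based Algorithm}
When the objective is regret, we use \texttt{Weight-UCB} (Algorithm~\ref{alg:weight}) with the index
\begin{equation}\label{eq:index}
U_{k,t}(S)=\sum_{n\in S}Q_n(t)\mu(n|S,\hat\theta_{k,t})+e\beta_t\,w_{k,t}(S)\max_{n\in S}Q_n(t),\qquad U_{k,t}(\emptyset)=0.
\end{equation}
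The bonus is added to the weight of the whole assortment. Raising every utility, as \texttt{UCB-QMB} does, also raises the MNL denominator and so need not overestimate an individual service rate.

\begin{algorithm}[h]
\caption{\texttt{Weight-UCB}}\label{alg:weight}
\begin{algorithmic}
\For{$t=1,2,\dots$}
\State Compute $\hat\theta_{k,t}$ and $V_{k,t}$ for each arm $k$
\State Offer a maximizer of $\sum_kU_{k,t}(S_k)$ over $\bS\in\Mc(\Nc_t)$, and record the choices
\EndFor
\end{algorithmic}
\end{algorithm}

\subsubsection{Stability Analysis of \texttt{Weight-UCB}}
\begin{theorem}\label{thm:weightQ}
For every $T\ge1$, Algorithm~\ref{alg:weight} satisfies
$\Qc(T)=\Oc\big(\frac m\epsilon+\frac{d^4K^2\ell_T^4}{\epsilon^3T}\big)$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:weight}.
\end{proof}

\subsubsection{Regret Analysis of \texttt{Weight-UCB}}
\begin{theorem}\label{thm:regret}
For every $T\ge1$, Algorithm~\ref{alg:weight} satisfies
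\[
\Rc(T)=\Oc\left(\frac{m+\ell_T}{\epsilon}\sqrt{\Gamma_TT}+\frac{\Gamma_T^2}{\epsilon^2}\right)
=\tilde\Oc\left(\frac{d\min\{N,K\}}{\epsilon}\sqrt{KT}+\frac{d^4K^2}{\epsilon^2}\right).
\]
It also satisfies $\Rc(T)=\Oc(d\ell_T\sqrt{mKT}\,Q_{\max}+1)$, where $Q_{\max}=\E\max_{t\le T}\|Q(t)\|_\infty$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:weight}.
\end{proof}

The last bound corresponds to the other branch of \cite[Theorem 2]{KO24}, which is stated as $\tilde\Oc(d\kappa^{-1}\sqrt{KT}Q_{\max})$. The Cauchy--Schwarz step in that proof sums $K$ elliptical potentials, so it yields $K\sqrt T$ in place of $\sqrt{KT}$. Our factor $\sqrt{mKT}$ is at most $K\sqrt T$.

\section{Lower Bounds}\label{sec:lower}
All instances below satisfy Assumptions~\ref{ass:bd} and~\ref{ass:slack} with slackness $\epsilon$. Policies may be randomized and may know $\lambda$ and $\epsilon$.

\begin{theorem}\label{thm:lowerQ}
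Let $K$ be even, $L\ge1$, $N=KL$ and $0<\epsilon\le10^{-6}/(NL^2)$. There is an instance with $d=1$ on which the following hold, even for policies that know all parameters.
\begin{enumerate}
\item[(a)] Every policy has $\liminf_T\Qc(T)=\Omega(K/(L\epsilon))$.
\item[(b)] Every policy with $\Rc(T)=o(T)$ has $\liminf_T\Qc(T)=\Omega(K/\epsilon)$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lowerQ}.
\end{proof}

Part (a) matches the leading term of Theorem~\ref{thm:static}. Part (b) shows that the leading term of Theorem~\ref{thm:weightQ} is optimal among policies with sublinear regret. Hence no sharper analysis of MaxWeight, or of an algorithm that imitates it, could give Theorem~\ref{thm:static}.

The next result shows that the factor $K^2/\epsilon^3$ in the learning term is also necessary. Its instances have leading term $1/\epsilon$.

\begin{proposition}\label{prop:trans}
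Let $N=L=d=1$, $K\ge8$, $0<\epsilon\le1/24$ and $T=\lfloor K/(576\epsilon^2)\rfloor$. For every policy, some instance has $\Qc(T)=\Omega(K/\epsilon)=\Omega(K^2/(\epsilon^3T))$.
\end{proposition}

Finally, we bound the regret from below.

\begin{theorem}\label{thm:lowerR}
Let $N=K\ge4$ be even, $L=1$, $d=3$, $0<\epsilon\le10^{-6}/K$ and $T\ge36K/\epsilon^2$. For every policy, some instance has
\[
\Rc(T)=\Omega\Big(\frac K\epsilon\sqrt{KT}\Big).
\]
\end{theorem}

In this range $K^2/\epsilon^2\le K\sqrt{KT}/\epsilon$, so Theorem~\ref{thm:regret} is tight there up to logarithmic factors.

\begin{proof}[Proof sketch]
Appendix~\ref{app:lowerR} proves both Proposition~\ref{prop:trans} and Theorem~\ref{thm:lowerR} in full. The difficulty is that the policy itself controls the queue lengths that weight its regret. We build an instance in which low regret forces one queue to have length $\Omega(K/\epsilon)$ most of the time. That queue must also find the best of $K/2$ nearly identical arms.
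\end{proof}

\section{Conclusion}
Learning a fixed assignment improves both terms of the known stability bound for queueing matching bandits. When all server slots are needed, it attains the optimal worst-case order $K/(L\epsilon)$. An optimistic version of MaxWeight attains $\tilde\Oc(\sqrt T)$ regret without dependence on $\kappa$ or $Q_{\max}$. The two objectives conflict, since sublinear regret against MaxWeight can cost a factor of order $L$ in queue length.

\appendix
\section{Appendix}

\subsection{Limitations \& Discussion}
The lower bounds hold in the stated heavy-traffic regimes and do not determine the dependence on $d$. If the certificate has $\Omega(m)$ singleton assortments, as when $L=1$, then Theorem~\ref{thm:static} improves only the learning term. Our proofs use the independence of arrivals across queues, and our constants rely on the unit radius in Assumption~\ref{ass:bd}. As in \cite{KO24}, the algorithms solve a combinatorial problem, and we make no claim of polynomial running time. Algorithm~\ref{alg:static} solves it only $\Oc(dK\ell_T)$ times by time $T$.

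\subsection{Proof of Proposition~\ref{prop:oracle}}\label{app:oracle}
We prove a drift bound that allows for estimation error, since Theorem~\ref{thm:static} needs it too. Given $\bS\in\Mc([N])$ and $\theta_1',\dots,\theta_K'\in\Theta$, put $v_n=\exp(x_n^\top\theta_k')$ for $n\in S_k$ and
\begin{equation}\label{eq:Phi}
\Phi(q)=\sum_{k:S_k\ne\emptyset}\frac1{|S_k|}\bigg(\sum_{n\in S_k}\frac{q_n^2}{v_n}+\Big(\sum_{n\in S_k}q_n\Big)^2\bigg).
\end{equation}
Since $v_n\ge1/e$, we have $\Phi(q)=q^\top Pq$ for a symmetric matrix $P$ with $0\preceq P\preceq4I$.

\begin{lemma}\label{lem:drift}
Let $\bS$, $(\theta_k')_k$, $\lambda'\in\mathbb R^N$ and $\epsilon'>0$ be $\Fc_t$-measurable, with $\lambda_n'+\epsilon'\le\mu(n|S_k,\theta_k')$ for all $k$ and $n\in S_k$. Suppose $S_{k,t}=S_k\cap\Nc_t$ for all $k$. Let $\mu'(t)$ be the service rate vector of this offer under $(\theta_k')_k$, and let $r=\|\lambda-\lambda'\|_2+\|\mu(t)-\mu'(t)\|_2$. Then
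\[
\E_t\Phi(Q(t+1))-\Phi(Q(t))\le-2\epsilon'\|Q(t)\|_1+12h(\bS)+8r\|Q(t)\|_2+6r^2.
\]
\end{lemma}
\begin{proof}
Write $q=Q(t)$. The left side equals $2\langle Pq,\lambda-\mu(t)\rangle+\E_t\Phi(A(t)-D(t))$.

For $n\in S_k$, we have $(Pq)_n=(q_n/v_n+\sum_{i\in S_k}q_i)/|S_k|$. Thus $Pq\ge0$ and $\|Pq\|_1\ge\|q\|_1$. Applying \eqref{eq:identity} with $S'=S_k\cap\Nc_t$ and with $S'=S_k$ gives
\[
\langle Pq,\mu'(t)\rangle=\sum_k\sum_{n\in S_k}(Pq)_n\,\mu(n|S_k,\theta_k')\ge\langle Pq,\lambda'\rangle+\epsilon'\|q\|_1.
\]
Since $\|Pq\|_2\le4\|q\|_2$, it follows that $\langle Pq,\lambda-\mu(t)\rangle\le-\epsilon'\|q\|_1+4r\|q\|_2$.

For the second-order term, fix $k$ with $s=|S_k|\ge1$. Let $\Lambda=\sum_{n\in S_k}\lambda_n$ and $\delta_k^2=\sum_{n\in S_k}(\lambda_n-\lambda_n')^2$. At most one job leaves $S_k$, and arrivals are independent, so
\[
\E_t\sum_{n\in S_k}(A_n(t)-D_n(t))^2\le\Lambda+1,\qquad
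\E_t\Big(\sum_{n\in S_k}(A_n(t)-D_n(t))\Big)^2\le\Lambda^2+\Lambda+1.
\]
Arm $k$ therefore contributes at most $(4(\Lambda+1)+\Lambda^2)/s\le(6+3\Lambda^2)/s$. Because $\sum_{n\in S_k}\lambda_n'\le1$, we have $\Lambda\le1+\sqrt s\,\delta_k$. The contribution is thus at most $12/s+6\delta_k^2$. Summing over $k$ completes the proof.
\end{proof}

For the static oracle, apply Lemma~\ref{lem:drift} with the true parameters, so that $r=0$. Summing over $t\le T$ and using $\Phi\ge0=\Phi(Q(1))$ gives $2\epsilon T\Qc(T)\le12h(\bS^\circ)T$. \qed

\subsection{Proof of Theorem~\ref{thm:static}}\label{app:static}
We begin with the estimation bounds. Let $\Ec_t\in\Fc_t$ be the event that
\[
\theta_k\in\Cc_{k,t}\ \text{ for all }k,\qquad \underline\lambda_t\le\lambda,\qquad \|\lambda-\underline\lambda_t\|_2^2\le320m\ell_t/t.
\]

\begin{lemma}\label{lem:est}
The following hold under any policy.
\begin{enumerate}
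\item[(a)] $\PP(\Ec_t^c)\le(Nt)^{-9}$.
\item[(b)] For $\theta,\theta'\in\Theta$ and any $S$,
$\sum_{n\in S}|\mu(n|S,\theta)-\mu(n|S,\theta')|\le e\|\theta-\theta'\|_{V_{k,t}}w_{k,t}(S)$.
\item[(c)] $\sum_{t\le T}w_{k,t}(S_{k,t})^2\le2\log\det V_{k,T+1}\le2d\ell_T$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $\theta\in\Theta$, each choice probability is within a factor $e^2$ of $1/(|S|+1)$. A variance is the minimum of the second moments about a point. Hence
\begin{equation}\label{eq:cov}
e^{-2}\Sigma(S)\preceq\operatorname{Cov}_{n\sim\mu(\cdot|S,\theta)}(x_n)\preceq e^2\Sigma(S).
\end{equation}
Also $\operatorname{tr}\Sigma(S)\le1$, so $V_{k,t}\preceq tI_d$.

(a) Fix $k$, and let $F$ be the negative log-likelihood of its choices $i_1,\dots,i_{t-1}$. Each summand of $F$ is $2$-Lipschitz, and its Hessian is the covariance in \eqref{eq:cov}. For a fixed $\theta'\in\Theta$, put
\[
u=\theta'-\theta_k,\qquad \nu_s=u^\top\Sigma(S_{k,s})u,\qquad \nu=\sum_{s<t}\nu_s,\qquad \xi_s=u^\top x_{i_s}-\E_s[u^\top x_{i_s}].
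\]
Taylor's theorem gives $F(\theta')-F(\theta_k)\ge e^{-2}\nu/2-\sum_{s<t}\xi_s$. We have $|\xi_s|\le4$ and $\E_s\xi_s^2\le e^2\nu_s$. With $a=e^{-4}/4$, the inequality $e^y\le1+y+y^2$ for $y\le1$ gives $\E_se^{a\xi_s}\le\exp(a^2e^2\nu_s)$. By Markov's inequality, $\sum_{s<t}\xi_s\le ae^2\nu+z/a$ with probability at least $1-e^{-z}$. On that event,
\[
F(\theta')-F(\theta_k)\ge e^{-2}\nu/4-4e^4z.
\]
Take $z=11d\ell_t$ and a $1/t$-net of $\Theta$ with at most $(3t)^d$ points. The last bound holds for all arms and net points with probability at least $1-e^{-10\ell_t}$. The net point $\theta'$ nearest to $\hat\theta_{k,t}$ has $F(\theta')\le F(\hat\theta_{k,t})+2\le F(\theta_k)+2$, and so its $\nu$ is $\Oc(d\ell_t)$. Therefore $\|\hat\theta_{k,t}-\theta_k\|_{V_{k,t}}\le1+\sqrt{4+\nu}\le\beta_t$ when $C_1$ is large enough.

For the arrivals, put $a_t=\sqrt{20\ell_t/t}$. The Bernoulli divergence satisfies $\mathrm{kl}(p,q)\ge(\sqrt p-\sqrt q)^2$. For $t\ge2$, Chernoff's bound then gives
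\[
\PP\big(|\hat\lambda_{n,t}^{1/2}-\lambda_n^{1/2}|>a_t\big)\le2e^{-(t-1)a_t^2}\le2e^{-10\ell_t}.
\]
For $t=1$ this probability is zero. Outside these events, $0\le\lambda_n-\underline\lambda_{n,t}\le4a_t\sqrt{\lambda_n}$ for all $n$. Squaring and summing gives the bound in $\Ec_t$. The total failure probability is at most $(2N+1)e^{-10\ell_t}\le(Nt)^{-9}$.

(b) Put $u=\theta'-\theta$. Along the segment from $\theta$ to $\theta'$, the derivative of $\mu(n|S,\cdot)$ is $\mu(n|S,\cdot)\,u^\top(x_n-\bar x)$, where $\bar x$ is the mean feature under the current choice law. By Cauchy--Schwarz and \eqref{eq:cov}, the absolute derivatives sum to at most $e\|u\|_{\Sigma(S)}\le e\|u\|_{V_{k,t}}w_{k,t}(S)$. Integrating along the segment proves the claim.

(c) With $w=w_{k,t}(S_{k,t})\le1$, we have $\det V_{k,t+1}\ge(1+w^2)\det V_{k,t}$ and $w^2\le2\log(1+w^2)$. Finally, $\det V_{k,T+1}\le(T+1)^d$.
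\end{proof}

The next lemma separates the backlog caused by errors from ordinary random fluctuation.

\begin{lemma}\label{lem:comp}
Let $z_t\ge0$ be $\Fc_t$-measurable and let $\eta>0$. Define $X_1=0$, $X_{t+1}=(X_t+z_t-\eta/4)^+$ and $Z=\sum_{t\le T}z_t^2$.
\begin{enumerate}
\item[(a)] $\max_{t\le T}X_t\le Z/\eta$, and $X_t>0$ for at most $16Z/\eta^2$ times $t\le T$.
\item[(b)] Let $Y_t$ be $\Fc_t$-measurable with $Y_1=0$. Suppose that, for constants $\alpha>0$ and $B\ge1$,
\[
\E_te^{\alpha Y_{t+1}}\le e^{\alpha(Y_t+z_t-\eta/4)}+B\qquad\text{for all }t<T.
\]
Then $G=\max_{t\le T}(Y_t-X_t)\ge0$ satisfies $(\E G^2)^{1/2}\le(2+\log(BT^2))/\alpha$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The first claim follows from $X_{t+1}-X_t\le(z_t-\eta/4)^+\le z_t^2/\eta$. If $X_{t+1}>0$, then $X_{t+1}-X_t=z_t-\eta/4\le2z_t^2/\eta-\eta/8$. Otherwise $X_{t+1}-X_t\le0$. Summing over $t<T$ and using $X_T\ge0$ gives the second claim.

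(b) The variable $X_{t+1}$ is $\Fc_t$-measurable, nonnegative, and at least $X_t+z_t-\eta/4$. Hence $\E_te^{\alpha(Y_{t+1}-X_{t+1})}\le e^{\alpha(Y_t-X_t)}+B$. It follows that $\E e^{\alpha(Y_t-X_t)}\le Bt$ and $\E e^{\alpha G}\le BT^2$. Thus $\PP(\alpha G>\log(BT^2)+y)\le e^{-y}$ for $y\ge0$, which gives the bound.
\end{proof}

Fix $T$ and a certificate. Write $\ell=\ell_T$, $\Gamma=\Gamma_T$ and $H=h(\bS^\circ)/\epsilon$. Define $\eta\in(0,\epsilon]$ by
\begin{equation}\label{eq:eta}
\Gamma^2/\eta^3=\Gamma^2/\epsilon^3+HT.
\end{equation}
We consider only rounds $t\le T$.

\paragraph{Step 1: episodes.}
Between consecutive episode starts, either the time or $\prod_k\det V_{k,t}$ at least doubles. By Lemma~\ref{lem:est}(c), the number of episodes is at most a deterministic number $J=\Oc(dK\ell)$. Within an episode starting at $\tau$, we have $t<2\tau$. We also have $V_{k,t}\preceq2V_{k,\tau}$, because the eigenvalues of $V_{k,\tau}^{-1}V_{k,t}$ are at least $1$ and have product at most $2$.

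Call the episode and its rounds \emph{good} if $\Ec_\tau$ holds, and \emph{bad} otherwise. In a good episode, $(\bS^\circ,(\theta_k)_k,\epsilon)$ is feasible for \eqref{eq:program}. The selected solution therefore satisfies
\[
\frac{h(\bS)}{\epsilon'}+\frac{\Gamma_\tau^2}{\tau\epsilon'^3}\le H+\frac{\Gamma_\tau^2}{\tau\epsilon^3}.
\]
The ratio $\tau/\Gamma_\tau^2$ is nondecreasing in $\tau$, since $\ell_\tau\ge4$. Thus every good round $t$ has
\begin{equation}\label{eq:selected}
\epsilon'\ge\eta,\qquad \frac{h(\bS)}{\epsilon'}\le H+\frac{2\Gamma^2}{t\epsilon^3}.
\end{equation}

\paragraph{Step 2: total error.}
In a good round, let $\mu'(t)$ be the service rate vector under the selected parameters, and put $r_t=\|\lambda-\underline\lambda_\tau\|_2+\|\mu(t)-\mu'(t)\|_2$. In a bad round, put $r_t=2\sqrt N$. Let $Z=\sum_{t\le T}r_t^2$.

In a good round, $\|\theta_k'-\theta_k\|_{V_{k,t}}\le2\sqrt2\beta_T$. The assortments are disjoint, so Lemma~\ref{lem:est}(b) gives
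\[
r_t^2\le\frac{1280m\ell}{t}+16e^2\beta_T^2\sum_kw_{k,t}(S_{k,t})^2.
\]
By Lemma~\ref{lem:est}(c), good rounds contribute $\Oc(\Gamma)$ to $Z$ on every sample path. Bad rounds contribute at most $4N\sum_\tau\tau\one(\Ec_\tau^c)$. By Minkowski's inequality, the root mean square of this quantity is at most $4N\sum_\tau\tau(N\tau)^{-9/2}=\Oc(1)$. Hence
\begin{equation}\label{eq:Z}
\E Z^2=\Oc(\Gamma^2).
\end{equation}

\paragraph{Step 3: individual queues.}
Define the service deficit
\[
z_{n,t}=(\lambda_n+\eta-\mu_n(t))^+\,\one(Q_n(t)>0).
\]
In a good round, a nonempty queue $n\in S_k$ has $\mu_n'(t)\ge\mu(n|S_k,\theta_k')\ge\underline\lambda_{n,\tau}+\eta$. In a bad round, $z_{n,t}\le2$. In both cases $\sum_nz_{n,t}^2\le r_t^2$.

Fix $n$ and set $\alpha=\eta/(4(\lambda_n+\eta))\le1/4$. Then $\lambda_ne^\alpha\le\lambda_n+\eta/2$ and $\alpha/2\le1-e^{-\alpha}\le\alpha$. If $Q_n(t)>0$, then
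\[
\log\E_te^{\alpha(A_n(t)-D_n(t))}\le(1-e^{-\alpha})(\lambda_ne^\alpha-\mu_n(t))\le(1-e^{-\alpha})(z_{n,t}-\eta/2)\le\alpha(z_{n,t}-\eta/4).
\]
If $Q_n(t)=0$, then $e^{\alpha Q_n(t+1)}\le2$. So Lemma~\ref{lem:comp} applies to $Y_t=Q_n(t)$ and $z_t=z_{n,t}$ with $B=2$. It gives
\[
Q_n(t)\le X_{n,t}+G_n,\qquad (\E G_n^2)^{1/2}=\Oc\big((\lambda_n+\eta)\ell/\eta\big).
\]
Let $G=(G_n)_n$ and $\bar Q=Z/\eta+\|G\|_1$. The numbers $\lambda_n+\eta$ are at most $1$ and sum to at most $m$. With \eqref{eq:Z} and $m\ell\le\Gamma$, we obtain
\begin{equation}\label{eq:G}
\max_{t\le T}\|Q(t)\|_1\le\bar Q,\qquad \E\bar Q^2=\Oc(\Gamma^2/\eta^2),\qquad \E\|G\|_2^2=\Oc(m\ell^2/\eta^2).
\end{equation}
Call round $t$ \emph{congested} if $X_{n,t}>0$ for some $n$. By Lemma~\ref{lem:comp}(a), at most $16Z/\eta^2$ rounds are congested. In all other rounds, $\|Q(t)\|_2\le\|G\|_2$.

\paragraph{Step 4: summing the drift.}
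In each good episode, take the interval from its first uncongested round, if there is one, to its last round up to $T$. Let $\mathcal I$ be the union of these intervals. Note that $\{t\in\mathcal I\}\in\Fc_t$.

Every round outside $\mathcal I$ is bad or congested. At most $Z/(4N)$ rounds are bad, so at most $17Z/\eta^2$ rounds lie outside $\mathcal I$. By Cauchy--Schwarz, \eqref{eq:Z} and \eqref{eq:G},
\begin{equation}\label{eq:outside}
\E\sum_{t\notin\mathcal I}\|Q(t)\|_1\le17\,\E[Z\bar Q]/\eta^2=\Oc(\Gamma^2/\eta^3).
\end{equation}

For $t\in\mathcal I$, let $\Psi_t=\Phi/\epsilon'$, where $\Phi$ is \eqref{eq:Phi} for the solution selected in the current episode. Apply Lemma~\ref{lem:drift} with $\lambda'=\underline\lambda_\tau$ and divide by $\epsilon'$. Using \eqref{eq:selected} and $8r_t/\eta\le1+16r_t^2/\eta^2$, we get
\[
\|Q(t)\|_1\le\Psi_t(Q(t))-\E_t\Psi_t(Q(t+1))+12H+\frac{24\Gamma^2}{t\epsilon^3}+\frac{16r_t^2\bar Q}{\eta^2}+\frac{6r_t^2}{\eta}.
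\]
Multiply by $\one(t\in\mathcal I)$, take expectations and sum over $t$. The tower property removes $\E_t$. The function $\Psi_t$ is nonnegative and does not change within an interval, so its differences telescope to at most its value in the first round. That round is uncongested, so this value is at most $4\|G\|_2^2/\eta$. Therefore
\begin{align*}
\E\sum_{t\in\mathcal I}\|Q(t)\|_1
&\le\frac{4J\,\E\|G\|_2^2}{\eta}+12HT+\frac{24\Gamma^2\ell}{\epsilon^3}+\frac{16\,\E[Z\bar Q]}{\eta^2}+\frac{6\,\E Z}{\eta}\\
&=\Oc\Big(HT+\frac{\Gamma^2\ell}{\epsilon^3}+\frac{\Gamma^2}{\eta^3}\Big),
\end{align*}
where we used $Jm\ell^2=\Oc(\Gamma^2)$. Adding \eqref{eq:outside} and substituting \eqref{eq:eta} gives $T\Qc(T)=\Oc(HT+\Gamma^2\ell/\epsilon^3)$. \qed

\subsection{Proof of Theorems~\ref{thm:weightQ} and~\ref{thm:regret}}\label{app:weight}
Write $\ell=\ell_T$ and $\Gamma=\Gamma_T$, and put $g_t=2e\beta_t(\sum_kw_{k,t}(S_{k,t})^2)^{1/2}$. Lemma~\ref{lem:est}(c) gives $\sum_{t\le T}g_t^2=\Oc(\Gamma)$ on every sample path.

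On $\Ec_t$, Lemma~\ref{lem:est}(b) shows that the index \eqref{eq:index} is at least the true weight of $S$ and exceeds it by at most twice the bonus. The assortments are disjoint, and at most $m$ are nonempty. By Cauchy--Schwarz, on $\Ec_t$,
\begin{equation}\label{eq:inst}
\rho_t\le2e\beta_t\sum_{k:S_{k,t}\ne\emptyset}w_{k,t}(S_{k,t})\max_{n\in S_{k,t}}Q_n(t)\le g_t\min\{\|Q(t)\|_2,\sqrt m\,\|Q(t)\|_\infty\}.
\end{equation}
We always have $\rho_t\le\|Q(t)\|_1\le Nt$, and $\sum_tNt\,\PP(\Ec_t^c)=\Oc(1)$. Since $\sum_{t\le T}g_t=\Oc(\sqrt{\Gamma T})$, this proves the bound involving $Q_{\max}$.

For the main bound, let $Y_t=\|Q(t)\|_2$ and $z_t=g_t+N\one(\Ec_t^c)$. Then $\rho_t\le z_tY_t$ in every round. By Lemma~\ref{lem:est}(a) and Minkowski's inequality, $Z=\sum_{t\le T}z_t^2$ satisfies $\E Z^2=\Oc(\Gamma^2)$. We verify the condition of Lemma~\ref{lem:comp}(b) with $\eta=\epsilon$, $\alpha=\epsilon/8$ and $B=e^m$. Put $y_0=4m/\epsilon$.

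If $Y_t<y_0$, then $Y_{t+1}\le y_0+\|A(t)\|_1$. Hence $\E_te^{\alpha Y_{t+1}}\le e^{\alpha y_0+2\alpha m}\le e^m$.

If $Y_t\ge y_0$, put $u=Q(t)/Y_t$ and $a_n=u_n+1/(2y_0)$. We have $Y_{t+1}-Y_t\le(Y_{t+1}^2-Y_t^2)/(2Y_t)$ and $\|A(t)-D(t)\|_2^2\le\|A(t)\|_1+m$. Therefore
\[
Y_{t+1}-Y_t\le\sum_na_nA_n(t)-\sum_k\sum_{n\in S_{k,t}}u_nD_n(t)+\frac m{2y_0}.
\]
The $N$ arrival terms and the $K$ arm terms are conditionally independent. Their second moments sum to $\sum_n\lambda_na_n^2+\sum_n\mu_n(t)u_n^2\le4$. Apply $e^y\le1+y+y^2$ to each term, which is valid because $\alpha a_n\le1$. Together with \eqref{eq:mw}, this gives
\[
\log\E_te^{\alpha(Y_{t+1}-Y_t)}\le\alpha\big(\langle u,\lambda-\mu(t)\rangle+m/y_0\big)+4\alpha^2\le\alpha(z_t-\epsilon/4).
\]

Lemma~\ref{lem:comp} now gives $Y_t\le X_t+G$ with $(\E G^2)^{1/2}=\Oc((m+\ell)/\epsilon)$. By part (a) of that lemma and Cauchy--Schwarz,
\[
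\sum_{t\le T}\rho_t\le G\sum_{t\le T}z_t+\frac Z\epsilon\sum_{t\le T:\,X_t>0}z_t\le G\sqrt{TZ}+\frac{4Z^2}{\epsilon^2}.
\]
Taking expectations proves Theorem~\ref{thm:regret}.

By \eqref{eq:quad}, $\Qc(T)\le m/\epsilon+\Rc(T)/(\epsilon T)$. Since $(m+\ell)^2/m\le4\Gamma$,
\[
\frac{m+\ell}{\epsilon^2}\sqrt{\frac\Gamma T}\le\frac m\epsilon+\frac{(m+\ell)^2\Gamma}{m\epsilon^3T}\le\frac m\epsilon+\frac{4\Gamma^2}{\epsilon^3T}.
\]
Theorem~\ref{thm:weightQ} follows. \qed

\subsection{Proof of Theorem~\ref{thm:lowerQ}}\label{app:lowerQ}
We first show that a noisy process with little drift is seldom near zero.

\begin{lemma}\label{lem:spread}
Let $W_t$ be $\Fc_t$-measurable, with $W_1=0$, $|W_{t+1}-W_t|\le2$ and $\E_t(W_{t+1}-W_t)^2\ge\sigma^2$. Put $\delta_t=|\E_tW_{t+1}-W_t|$. For $R\ge2$,
\[
\sum_{t\le T}\PP(|W_t|\le R)\le\frac{8R}{\sigma^2}\Big(\sqrt T+\sum_{t\le T}\E\delta_t\Big).
\]
\end{lemma}
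\begin{proof}
Let $f(y)=y^2$ for $|y|\le2R$, and $f(y)=4R|y|-4R^2$ otherwise. This function is convex and $|f'|\le4R$. If $|W_t|\le R$, then both $W_t$ and $W_{t+1}$ lie in its quadratic part. Hence
\[
\E_tf(W_{t+1})-f(W_t)\ge\sigma^2\one(|W_t|\le R)-4R\delta_t.
\]
The martingale part of $W_{T+1}$ has variance at most $4T$. Thus $\E f(W_{T+1})\le4R\,\E|W_{T+1}|\le4R(2\sqrt T+\sum_{t\le T}\E\delta_t)$. Summing the displayed inequality proves the claim.
\end{proof}

\paragraph{The instance.}
Half of the agents have $x_n=1$ and half have $x_n=-1$. Half of the arms have $\theta_k=1$ and half have $\theta_k=-1$. Fix an assignment $\bS^\circ$ that gives each arm $L$ agents of its own sign. Set
\[
p=\frac e{1+eL},\qquad \lambda_n=p-\epsilon,\qquad \gamma=e-\frac1e,\qquad R=\frac{10^{-5}}{L^2\epsilon}\ge2.
\]
Then $(\bS^\circ,\epsilon)$ is a certificate, and $\lambda_n(1-\lambda_n)\ge1/(6L)$.

We may assume that $\liminf_T\Qc(T)$ is finite. Let $T\to\infty$ along a sequence that attains it. The total queue length grows by at most $N$ per round, so $T\Qc(T)\ge\sum_{i\ge1}(\E\|Q(T+1)\|_1-iN)^+$. It follows that $\E\|Q(T+1)\|_1=o(T)$ along this sequence.

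\paragraph{Few agents are misplaced.}
Let $b_t$ count the agents that are not on an arm of their own sign at time $t$, including those with empty queues. An arm with $L-b$ agents of its own sign has $\sum_{n\in S_{k,t}}e^{x_n\theta_k}\le eL-\gamma b$. The function $y/(1+y)$ is increasing and concave, and $\gamma/(1+e)^2>1/6$. Summing over arms gives
\begin{equation}\label{eq:through}
\|\mu(t)\|_1\le Np-\frac{\gamma b_t}{(1+eL)^2}\le Np-\frac{b_t}{6L^2}.
\end{equation}
Thus $\E\|Q(T+1)\|_1\ge\sum_{t\le T}\E b_t/(6L^2)-N\epsilon T$. For large $T$ in the sequence,
\begin{equation}\label{eq:b}
\sum_{t\le T}\E b_t\le12L^2N\epsilon T.
\end{equation}
An agent on an arm of its own sign has $\mu_n(t)\ge p$. With \eqref{eq:through}, this gives
$\sum_n|\mu_n(t)-p|\le2\sum_n(p-\mu_n(t))^+\le2b_t/L$. Consequently,
\begin{equation}\label{eq:absdrift}
\sum_n\sum_{t\le T}\E|\lambda_n-\mu_n(t)|\le25NL\epsilon T.
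\end{equation}

\paragraph{Part (a).}
Apply Lemma~\ref{lem:spread} to each $Q_n$. The independent arrival allows $\sigma^2=1/(6L)$. By \eqref{eq:absdrift}, for large $T$,
\[
\frac1{NT}\sum_{n,t}\PP(Q_n(t)\le R)\le48LR\,(T^{-1/2}+25L\epsilon)\le\frac12.
\]
Hence $\Qc(T)\ge NR/2=\Omega(K/(L\epsilon))$.

\paragraph{Part (b).}
For $L=1$ this is part (a), so let $L\ge2$. Order each $S_k^\circ$ cyclically, and let $n^+$ be the successor of $n$. Applying Lemma~\ref{lem:spread} to each $Q_n-Q_{n^+}$ gives, for large $T$,
\[
\frac1{NT}\sum_{n,t}\PP(|Q_n(t)-Q_{n^+}(t)|\le R)\le48LR\,(T^{-1/2}+50L\epsilon)\le\frac14.
\]
By \eqref{eq:b}, we also have $\sum_{t\le T}\PP(b_t>0)\le T/4$. Let $q_{k,t}=\min_{n\in S_k^\circ}Q_n(t)$, and define the spread
\[
\Xi_t=\|Q(t)\|_1-L\sum_kq_{k,t}\ \ge\ \frac12\sum_n|Q_n(t)-Q_{n^+}(t)|.
\]
The two probability bounds imply
\begin{equation}\label{eq:spread}
\sum_{t\le T}\E[\Xi_t\one(b_t=0)]\ge NRT/4.
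\end{equation}

Suppose $b_t=0$. Then all queues are nonempty, and the policy's assignment has weight $p\|Q(t)\|_1$. Form a competing assignment from $\bS^\circ$: pair each positive arm with a negative arm, and exchange one shortest queue from each arm of a pair. Comparing with this assignment gives
\[
\rho_t\ge\frac{e\|Q(t)\|_1-\gamma\sum_kq_{k,t}}{1+eL-\gamma}-p\|Q(t)\|_1
=\frac{\gamma}{L(1+eL-\gamma)}\Big(\Xi_t-\frac{\|Q(t)\|_1}{1+eL}\Big).
\]
So in every round, $\|Q(t)\|_1\ge(1+eL)\Xi_t\one(b_t=0)-C_L\rho_t$, where $C_L>0$ depends only on $L$. By \eqref{eq:spread},
\[
\Qc(T)\ge LNR/4-C_L\Rc(T)/T.
\]
Since $LNR=10^{-5}K/\epsilon$ and $\Rc(T)=o(T)$, the claim follows. \qed

\subsection{Proof of Proposition~\ref{prop:trans} and Theorem~\ref{thm:lowerR}}\label{app:lowerR}
Both proofs use the change-of-measure argument of \cite{ACFS02}. Let $L=1$, and suppose all service rates lie in $[0.4,0.6]$. For $j\in[M]$, let instance $j$ differ from a reference instance $0$ only in that the rate of agent $1$ on arm $j$ is larger by $\Delta$. Write $\E^j$ for expectation in instance $j$. Let $T_j(t)$ count the rounds up to $t$ in which agent $1$ is offered to arm $j$.

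For rates in this range, $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))\le4.5(p-q)^2$. By the chain rule, the divergence from instance $0$ to instance $j$ over $t$ rounds is at most $4.5\Delta^2\E^0T_j(t)$. Pinsker's inequality, Jensen's inequality and $\sum_jT_j(t)\le t$ then give
\begin{equation}\label{eq:pinsker}
\frac1M\sum_{j\in[M]}\E^jT_j(t)\le\frac tM+\frac32\Delta t\sqrt{\frac tM}.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:trans}]
Take $x_1=1$, $\lambda_1=1/2$, reference rates $1/2-\epsilon$, $M=K$ and $\Delta=2\epsilon$. Each instance $j\ge1$ satisfies both assumptions. For $t\le T$, the right side of \eqref{eq:pinsker} is at most $t/4$. Since $\E^jQ_1(t+1)\ge\epsilon t-2\epsilon\E^jT_j(t)$, the average of $\E^jQ_1(t+1)$ over $j$ is at least $\epsilon t/2$. Some instance therefore has $\Qc(T)\ge\epsilon(T-1)/4$. As $T\ge8$, this is $\Omega(K/\epsilon)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lowerR}]
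Let $M=K/2$. Call arms $1,\dots,M$ \emph{fast} and the others \emph{slow}. There are three types of agents, whose features are the standard basis vectors of $\mathbb R^3$. The reference rates are as follows.
\begin{center}
\begin{tabular}{lcccc}
\toprule
& Number of agents & Fast arm & Slow arm & Home arms\\
\midrule
Type 1 (agent $1$) & $1$ & $0.5$ & $0.5-0.1/K$ & fast\\
Type 2 & $M-1$ & $0.6$ & $0.4$ & fast\\
Type 3 & $M$ & $0.6$ & $0.5$ & slow\\
\bottomrule
\end{tabular}
\end{center}
Let $\mu_n^\circ$ be the reference rate of agent $n$ on its home arms. Set $\lambda_n=\mu_n^\circ-\epsilon$ and $\Delta=\frac18\sqrt{M/T}\le\epsilon$. Each coordinate of $\theta_k$ is the logit of a number in $[0.4,0.6]$, so $\|\theta_k\|_2\le1$. Placing every agent at home gives a certificate in every instance.

Suppose that $\Rc(T)\le cK\sqrt{KT}/\epsilon$ in every instance $j\in[M]$, for a small absolute constant $c\le1$. By \eqref{eq:pinsker} and $M\ge2$, some $j$ has $\E^jT_j(T)\le0.7T$. We work in this instance and derive a contradiction.

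\emph{Agents are usually at home.} Let $b_t$ count the agents that are not at home, including those with empty queues. Write $b_t=a+a'+a''$. Here $a$ counts such agents of types 1 and 2, $a'$ counts type 3 agents on fast arms, and $a''$ counts empty type 3 queues. Since $M-a$ fast arms hold agents that are at home, $a'\le a$. Define weights $\omega_1=2K$ and $\omega_n=1$ for $n\ne1$, so that $\|\omega\|_2\le\|\omega\|_1\le3K$. Then
\[
\langle\omega,\lambda-\mu(t)\rangle\ge0.2a-0.1a'+0.5a''-2K\Delta-3K\epsilon\ge b_t/20-5K\epsilon.
\]
The assumed regret is at most $KT$, so \eqref{eq:quad} gives $\E\|Q(T+1)\|_2^2\le4KT$. Hence $\E\langle\omega,Q(T+1)\rangle\le6K\sqrt{KT}\le K\epsilon T$. Summing the displayed inequality yields
\begin{equation}\label{eq:home}
\sum_{t\le T}\E b_t\le120K\epsilon T\le T/20.
\end{equation}

\emph{A type 3 queue is usually long.} By \eqref{eq:home}, some type 3 agent $n$ is away from home for at most $240\epsilon T$ rounds in expectation. Thus $\sum_{t\le T}\E|\lambda_n-\mu_n(t)|\le241\epsilon T$. Put $R=10^{-6}/\epsilon\ge2$. Lemma~\ref{lem:spread}, with $\sigma^2=1/5$ and $\sqrt T\le\epsilon T$, gives
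\begin{equation}\label{eq:long}
\sum_{t\le T}\PP(Q_n(t)\le R)\le40R\cdot242\epsilon T\le T/20.
\end{equation}

\emph{Queue $1$ is usually much longer.} Suppose $b_t=0$, $Q_n(t)>R$ and $Q_1(t)\le KR/4$. Exchanging the arms of agents $1$ and $n$ shows that
\[
\rho_t\ge0.1\,Q_n(t)-(0.1/K+\Delta)Q_1(t)\ge R/20.
\]
The expected number of such rounds is at most $20\Rc(T)/R\le2\cdot10^7c\sqrt{K^3T}$. Our conditions imply $T\ge K^3$, so this is at most $T/20$ when $c$ is small. With \eqref{eq:home} and \eqref{eq:long}, the expected number of rounds with $b_t=0$ and $Q_1(t)>KR/4$ is at least $0.85T$.

\emph{The resulting regret.} By the choice of $j$, agent $1$ is not on arm $j$ in at least $0.15T$ of these rounds in expectation. Arm $j$ then holds a type 2 agent, and exchanging that agent with agent $1$ raises the weight by $\Delta Q_1(t)$. Therefore
\[
\Rc(T)\ge0.15T\cdot\Delta\cdot\frac{KR}{4}\ge10^{-9}\,\frac K\epsilon\sqrt{KT},
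\]
which is a contradiction for sufficiently small $c$.
\end{proof}

\end{document}
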